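# Location and shape of a rectangular facility in $\mathbb R^n$. A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main result of Carrizosa, Muñoz-Márquez and Puerto on placing an axis-parallel rectangle of volume at least $k$ so as to minimize its average gauge distance to a demand with finite mean. The objective is convex, and where all edges are positive it is continuously differentiable, with a gradient expressed through the average distances to the rectangle and its facets. For $k>0$, a rectangle of volume $k$ is optimal exactly when all its facets are equally far from the demand on average. If, moreover, $n\ge2$ and the gauge is strict, the optimal rectangle is unique. The proof uses only elementary convexity and calculus. It also shows that the original strictness statements require $n\ge 2$, and that strict convexity requires a demand not concentrated at one point.

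*Keywords:* Regional location; Rectangular facility; Average distance; Convexity

## 1. The model

Weber's problem asks for a point whose mean distance to finitely many customers is least. In its regional version, customers or facility are spread over sets [2]. Carrizosa, Muñoz-Márquez and Puerto [1] took the facility to be a rectangle and let the planner choose its shape as well as its center. This note gives a simpler proof of their result.

Distances are measured by a gauge $\gamma$, the Minkowski functional of a compact convex set with the origin in its interior. Thus $\gamma$ is subadditive, positively homogeneous, Lipschitz, and positive away from the origin. It need not be symmetric. It is *strict* if $\{\gamma=1\}$ contains no segment of positive length. The demand is a random vector $A\in\mathbb R^n$ with an arbitrary law $p$ satisfying $E\|A\|<\infty$.

Let $U$ be uniform on $Q=[-1,1]^n$ and independent of $A$, and write $\alpha\cdot u=(\alpha_1u_1,\dots,\alpha_nu_n)$. The rectangle with center $c$ and half-edges $\alpha\ge0$ is $c+\alpha\cdot Q$. Its average distance to the demand, denoted $\overline R_A$ in [1], is

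$$F(c,\alpha)=E\,\gamma(c+\alpha\cdot U-A).$$

Replacing $U_i$ by $\pm1$ in this expectation gives the average distance $d_i^\pm=d_i^\pm(c,\alpha)$ to the facet $x_i=c_i\pm\alpha_i$. For a given $k\ge0$, the problem is

$$\min\ F(c,\alpha)\qquad\text{s.t.}\quad 2^n\prod_{i=1}^n\alpha_i\ge k,\quad \alpha\ge0,\quad c\in\mathbb R^n.\tag{1}$$

The main result of [1] is spread over several statements, and we prove all of its parts.

- $F$ is convex, and non-decreasing in each $\alpha_i$ (Theorem 1).
- For $\alpha>0$, $F$ is differentiable, with gradient given by $F$ and the $d_i^\pm$ (Theorem 2).
- Problem (1) has an optimal solution of volume $k$. For $k>0$, such solutions are characterized by the equality of all $2n$ numbers $d_i^\pm$ (Theorem 5).
- For a strict gauge, $n\ge2$ and $\alpha>0$, $F$ is strictly increasing in each $\alpha_i$, and it is strictly convex unless $A$ is almost surely constant. If also $k>0$, the optimal solution is unique (Theorems 4 and 6).

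The restrictions to $n\ge2$ and to non-constant $A$ in the last item do not appear in [1]. They cannot be omitted, as Theorem 4 and Section 4 show.

The proof in [1], the only earlier one known to us, first computes the derivatives for a single demand point. It passes to general demand by a theorem of Ioffe and Levin [3], and from partial derivatives to differentiability by [4, Theorem 25.2]. Monotonicity comes from a multiple-integral estimate of the derivative, and optimality from eliminating a variable. Here the demand is averaged out first, so that nothing is differentiated under an integral sign. Monotonicity follows from a reflection, the whole gradient from one identity, and all strictness statements from one equality case.

Several ingredients are known. The rescaling to a fixed cube, and the resulting proof of convexity, are those of [1, Theorem 1]. The function $f$ below is the objective of the regional Weber problem [2]. Convexity and monotonicity of the means of a convex function are familiar from work on the Hermite–Hadamard inequality; see [5] for concentric planar rectangles and [6] for a survey of the case of intervals. The optimality of a point facility when $k=0$ is in [7]. The exponential substitution of Section 3 is the usual one of geometric programming [8]. No result from these works is assumed.

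## 2. Properties of the average distance

### 2.1. General properties

Put $f(x)=E\,\gamma(x-A)$. This function is finite because $E\|A\|<\infty$, and it is convex and Lipschitz because $\gamma$ is. By Fubini's theorem,

$$F(c,\alpha)=E\,f(c+\alpha\cdot U).\tag{2}$$

We use (2) for all $\alpha\in\mathbb R^n$, negative entries included. Since $f$ is Lipschitz, $F$ and the $d_i^\pm$ are continuous.

**Theorem 1.** *The function $F$ is convex, is non-decreasing in each $\alpha_i\ge0$, and tends to infinity as $\|(c,\alpha)\|\to\infty$.*

**Proof.** For each $u$, the function $(c,\alpha)\mapsto f(c+\alpha\cdot u)$ is convex, hence so is the average (2). Changing the sign of $U_i$ preserves the law of $U$, so $F$ is even in $\alpha_i$. An even convex function is non-decreasing on $[0,\infty)$.

Finally, subadditivity gives $F(c,\alpha)\ge E\,\gamma(c+\alpha\cdot U)-E\,\gamma(A)$. The first term on the right is continuous and positively homogeneous in $(c,\alpha)$, and positive away from the origin. It therefore tends to infinity. ∎

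The convexity argument does not depend on the law of $U$, so it applies with any compact set of positive volume in place of $Q$. Also, for $k>0$ the volume constraint reads $\sum_i\log\alpha_i\ge\log(k/2^n)$, so (1) is a convex program.

### 2.2. As a function of the location and the shape

**Theorem 2.** *Whenever $\alpha\ge 0$ and $\alpha_i>0$,*

$$\frac{\partial F}{\partial c_i}=\frac{d_i^+-d_i^-}{2\alpha_i},\qquad \frac{\partial F}{\partial\alpha_i}=\frac1{\alpha_i}\left(\frac{d_i^++d_i^-}{2}-F\right).\tag{3}$$

*In particular, $F$ is continuously differentiable on $\mathbb R^n\times(0,\infty)^n$.*

**Proof.** Fix all variables except $c_i$ and $\alpha_i$. Let $h(s)$ be the expectation (2) with the $i$th argument of $f$ replaced by $s$. Then $h$ is continuous, does not depend on $c_i$ or $\alpha_i$, and satisfies

$$2\alpha_iF=\int_{c_i-\alpha_i}^{c_i+\alpha_i}h(s)\,\mathrm ds,\qquad h(c_i\pm\alpha_i)=d_i^\pm .$$

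The fundamental theorem of calculus gives

$$2\alpha_i\frac{\partial F}{\partial c_i}=d_i^+-d_i^-,\qquad 2F+2\alpha_i\frac{\partial F}{\partial\alpha_i}=d_i^++d_i^-,$$

which is (3). These partial derivatives are continuous for $\alpha>0$. ∎

### 2.3. Uniqueness properties

For a strict gauge and $0<\theta<1$,

$$\gamma((1-\theta)x+\theta x')=(1-\theta)\gamma(x)+\theta\gamma(x')\ \Longrightarrow\ x,x'\text{ are linearly dependent}.\tag{4}$$

Indeed, suppose that $x,x'$ are independent. Dividing the equality by its right-hand side shows that $\gamma=1$ at an interior point of the segment from $x/\gamma(x)$ to $x'/\gamma(x')$, as well as at its ends. By convexity $\gamma=1$ on the whole segment, contrary to strictness.

The next lemma says that equality in the convexity of $F$ forces a homothety centered at the demand.

**Lemma 3.** *Let $n\ge2$ and let $\gamma$ be strict. Suppose that $z=(c,\alpha)$ and $z'=(c',\alpha')$, with $\alpha,\alpha'>0$, satisfy*

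$$F((1-\theta)z+\theta z')=(1-\theta)F(z)+\theta F(z')$$

*for some $0<\theta<1$. Then there is $t>0$ such that*

$$\alpha'=t\alpha,\qquad c'-a=t(c-a)\quad\text{for $p$-almost every }a.\tag{5}$$

*In particular, $z=z'$ if the two rectangles have equal volume, or if $\alpha_j=\alpha'_j$ for some $j$.*

**Proof.** Put $x=c-a+\alpha\cdot u$ and $x'=c'-a+\alpha'\cdot u$. The difference $(1-\theta)\gamma(x)+\theta\gamma(x')-\gamma((1-\theta)x+\theta x')$ is non-negative, is continuous in $u$, and has mean zero over $(a,u)$. Hence, for almost every $a$, it vanishes for all $u\in Q$.

For such $a$ and for $i\ne j$, (4) shows that $x_ix'_j=x_jx'_i$ is an identity between polynomials in $u$. The coefficients of $u_iu_j$ and of $u_j$ give

$$\alpha_i\alpha'_j=\alpha_j\alpha'_i,\qquad (c_i-a_i)\,\alpha'_j=\alpha_j\,(c'_i-a_i).$$

As $n\ge2$, every $i$ has some $j\ne i$, so (5) holds with $t=\alpha'_1/\alpha_1$. Either condition in the last assertion forces $t=1$, and then $z=z'$. ∎

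**Theorem 4.** *Let $n\ge2$ and let $\gamma$ be strict. On $\mathbb R^n\times(0,\infty)^n$, the function $F$ is strictly increasing in each $\alpha_i$. It is strictly convex there if and only if $A$ is not almost surely constant.*

**Proof.** When only $\alpha_i$ varies, another half-edge stays fixed, so $F$ is strictly convex in $\alpha_i$ by Lemma 3. Being non-decreasing, it is strictly increasing.

If $F$ is not strictly convex, then (5) holds for some $z\ne z'$. This requires $t\ne1$, whence $A=(tc-c')/(t-1)$ almost surely. Conversely, if $A=a$ almost surely, then $F(a,t\alpha)=tF(a,\alpha)$ is linear in $t>0$. ∎

## 3. Finding an optimal rectangle

**Theorem 5.** *Problem (1) has an optimal solution of volume $k$, which can be taken to be a point if $k=0$. If $k>0$, a rectangle of volume $k$ is optimal if and only if*

$$d_1^-=d_1^+=\dots=d_n^-=d_n^+.\tag{6}$$

**Proof.** By Theorem 1, $F$ attains its minimum on the closed set of rectangles of volume $k$. Any feasible rectangle can be shrunk to volume $k$, or to its center if $k=0$, without increasing $F$. This proves the first claim, and shows that it suffices to compare rectangles of volume $k$.

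Let $k>0$, write $\alpha_i=e^{s_i}$, and put $G(c,s)=F(c,\alpha)$. The function $G$ is convex, because the exponential is convex and $F$ is convex and non-decreasing in $\alpha$. The rectangles of volume $k$ form the hyperplane $\sum_is_i=\log(k/2^n)$, and by (3),

$$\frac{\partial G}{\partial c_i}=\frac{d_i^+-d_i^-}{2\alpha_i},\qquad \frac{\partial G}{\partial s_i}=\frac{d_i^++d_i^-}{2}-F .$$

A differentiable convex function is minimized on a hyperplane exactly where its gradient is normal to that hyperplane. Here this means that all $\partial G/\partial c_i$ vanish and all $\partial G/\partial s_i$ are equal, which is (6). ∎

**Theorem 6.** *If $n\ge2$, $k>0$ and $\gamma$ is strict, then Problem (1) has exactly one optimal solution.*

**Proof.** By Theorem 4, every optimal solution has volume $k$. The problem is convex, so $F$ is constant on the segment between any two optimal solutions. By Lemma 3 they coincide. ∎

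**Remark 7.** The reduced problem of [1, Section 3] is not needed above, but its properties follow at once. For $n\ge2$, $k>0$ and $\beta\in(0,\infty)^{n-1}$, let

$$g(\beta)=k\,2^{-n}\exp\Big(-\sum_{i<n}\log\beta_i\Big),\qquad \widetilde F(c,\beta)=F\big(c,(\beta,g(\beta))\big).$$

Since $g$ is convex, Theorem 1 shows that $\widetilde F$ is convex. For a strict gauge it is strictly convex by Lemma 3, because distinct arguments describe distinct rectangles of equal volume. By Theorem 2 it is continuously differentiable, with

$$\frac{\partial\widetilde F}{\partial\beta_i}=\frac{d_i^++d_i^--d_n^+-d_n^-}{2\beta_i}.$$

## 4. Examples

Condition (6) gives a closed form for an instance solved numerically in [1, Table 1]. Take the $l_1$ norm, $k=4$, and equal demand at the six points $(\pm1,0)$, $(0,\pm5)$, $(1,\pm5)$. For $x\ge-1$ and $|y|\le5$,

$$f(x,y)=4+\max\{-2x/3,\ 0,\ x-1\}+|y|/3 .$$

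For $0\le r\le2/3$ and $L=1+5r/2$, the rectangle $[-3r/2,\,1+r]\times[-2/L,\,2/L]$ lies in this region and has area $4$. The average distances to its vertical and horizontal sides are, respectively,

$$4+r+\frac1{3L}\qquad\text{and}\qquad 4+\frac{5r^2}{4L}+\frac2{3L}.$$

They agree when $L^2=8/3$. By Theorem 5, the rectangle with

$$c=\Big(\tfrac35-\tfrac{\sqrt6}{15},\,0\Big)\approx(0.4367,\,0),\qquad \alpha=\Big(\sqrt{2/3},\,\sqrt{3/2}\Big)\approx(0.8165,\,1.2247)$$

is optimal, in agreement with [1].

To see that $n\ge2$ is needed in Theorems 4 and 6, take $n=1$, the strict gauge $\gamma(x)=|x|$, and $A=\pm1$ with equal probabilities. Then $f(x)=\max\{1,|x|\}$. For $0<k<2$, every subinterval of $[-1,1]$ of length at least $k$ is optimal. Strict monotonicity, strict convexity and uniqueness all fail.

## 5. Conclusions

Once the demand has been averaged out, the objective is the mean of a single convex function over a rectangle. Its monotonicity then comes from symmetry, and its gradient from the fundamental theorem of calculus. Logarithmic coordinates give the equal-facet condition for rectangles of prescribed positive volume.

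For strict gauges in dimension at least two, and rectangles with positive edges, equality in convexity requires a homothety about a single demand point. This corrects the strict convexity statement of [1, Theorem 13]. It also shows why uniqueness for $k>0$ survives in that case, since a non-trivial homothety changes the volume.
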